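# Optimal Approximation of Election Control by Unconstrained Reweighting of Binary Issues

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker can sway an election without changing anyone's opinions, by changing how much each issue matters. Estornell, Das, Elkind and Vorobeychik proved that maximizing a candidate's support in this way is NP-hard, even with two candidates, binary issues and an unconstrained attacker. We determine how well the problem can be approximated for binary issues and an unconstrained attacker. Suppose, as in their model, that tied voters choose the attacker's candidate. With two candidates, we give a 3/4-approximation and prove that every larger constant ratio is NP-hard to achieve. With any fixed number $m$ of candidates, searching over boundedly many issues comes arbitrarily close to the best polynomial-time ratio, unless P = NP. That ratio is strictly above $1/2$ and at most $1/2+O(\log m/m)$. If ties go against the attacker's candidate, the optimal ratio for fixed $m$ is exactly $2^{1-m}$, unless P = NP.

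## 1 INTRODUCTION

Voters compare candidates on many issues, and the outcome of an election can depend on which of these issues receive attention. Estornell et al. (2020) modeled an attacker who exploits this by changing the weights of the issues. Their main theorem states that maximizing the votes of a preferred candidate is NP-hard, even with two candidates, binary issues, and no restriction on the new weights.

An attacker, however, may be content with an approximately optimal attack. To our knowledge, the best available guarantee is the 1/2-approximation of Lu et al. (2019) for selecting binary issues with two candidates, and no matching hardness result is known.

We find the approximation threshold for binary issues and an unconstrained attacker. With two candidates and ties favoring the attacker, highlighting the best one or two issues obtains 3/4 of the optimal support. We prove that it is NP-hard to distinguish elections in which a $1-\varepsilon$ fraction of the voters can be won from those in which at most $3/4+\varepsilon$ can be won.

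The optimality of such a simple attack is a general phenomenon. Let $\rho_m$ be the worst-case ratio between the best attack using $k$ issues and the best attack overall, with $m$ candidates and in the limit $k\to\infty$. For every fixed $m$, all ratios below $\rho_m$ are achievable in polynomial time, and none above it is unless P = NP. We characterize $\rho_m$ by a minimax formula and show that it tends to $1/2$, although we have no closed form for $m\ge3$. When ties go against the attacker, the threshold is $2^{1-m}$.

**Related Work** The complexity of election control was first studied by Bartholdi et al. (1992). The closest papers to ours are Lu et al. (2019), where the attacker selects a subset of issues, and Estornell et al. (2020), where the attacker reweights them. Our two-candidate results hold in both models. Wu et al. (2022) consider an attacker who changes a candidate's perceived positions instead.

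Our problem asks for a point of the simplex that satisfies many linear inequalities. Cheng et al. (2015) obtain a bicriteria approximation scheme for such problems by sampling from an optimal point. We also use sampling, but their scheme permits small violations of the inequalities, and here any violation costs a vote. Teh and Goldberg (2026) rule out an approximation scheme for a related minimization problem over lotteries.

Guruswami and Raghavendra (2009) proved a $1-\varepsilon$ versus $1/2+\varepsilon$ gap for fitting a halfspace to Boolean examples. Adding a negated copy of each coordinate turns this into the hardness of reweighting with two candidates and *adverse* ties, so that special case of Theorem 7 is essentially theirs. This transformation fails under the tie rule of Estornell et al., because equal weights on a coordinate and its negation win every voter.

Several of our tools are borrowed. Encoding exact covers by linear equations follows Arora et al. (1997), and signed combinations of equations are used by Guruswami and Raghavendra. Lemmas 1 and 2 are versions of the critical-index and bounded-independence arguments of Servedio (2007) and Diakonikolas et al. (2010). Feldman et al. (2012) use the critical index in a hardness proof. Turning an algorithm's worst instances into a matching hardness result is in the spirit of Raghavendra (2008), though our reduction does not use unique games.

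## 2 MODEL

An election has candidates $\mathbf c_1,\dots,\mathbf c_m$, with $m\ge2$, and voters $\mathbf v_1,\dots,\mathbf v_n$, all in $\{0,1\}^\ell$. The attacker promotes $\mathbf c_1$, and we call $2,\dots,m$ the *rivals*. The attacker chooses a nonzero vector $\mathbf w\ge0$, and voter $j$ then votes for a candidate minimizing $\sum_r w_r|c_{i,r}-v_{j,r}|$. Normalizing $\mathbf w$, or using a weighted $p$-norm with finite $p$, changes no vote. We consider two rules for ties.

1. **Favorable ties:** a voter chooses $\mathbf c_1$ whenever it is among the closest candidates. This is the rule of Estornell et al., and we use it everywhere except in Section 4.3.
2. **Adverse ties:** a voter chooses $\mathbf c_1$ only when it is the unique closest candidate.

The *support* of $\mathbf w$ is the fraction of voters choosing $\mathbf c_1$, and *Max Support* is the problem of maximizing it. Write $\mathrm{OPT}$ for the maximum, and $\mathrm{OPT}_k$ for the maximum over vectors with at most $k$ nonzero entries. A *selection* is a vector whose nonzero entries are equal. Restricting the attacker to selections gives the model of Lu et al.

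For favorable ties, define
$$
\rho_{m,k}=\inf\frac{\mathrm{OPT}_k}{\mathrm{OPT}},\qquad \rho_m=\lim_{k\to\infty}\rho_{m,k},
$$
where the infimum is over elections with $m$ candidates and $\mathrm{OPT}>0$. The limit exists because $\rho_{m,k}$ is nondecreasing in $k$.

Estornell et al. also allow budget or interval constraints on $\mathbf w$. Our hardness results apply to those more general problems, whereas our algorithms require an unconstrained attacker.

## 3 A FIXED NUMBER OF CANDIDATES

Let $a_{j,r}=1$ if voter $j$ agrees with $\mathbf c_1$ on issue $r$, and $a_{j,r}=-1$ otherwise. The *type* of an issue is the set of rivals who disagree with $\mathbf c_1$ on it. Any choice of types and signs describes an election. For a given voter $j$, let $y_T$ be the sum of $w_ra_{j,r}$ over the issues of type $T$. The voter chooses $\mathbf c_1$ exactly when
$$
\sum_{T\ni i}y_T\ge0\qquad\text{for every rival } i. \tag{1}
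$$
In particular, putting all weight on an issue of empty type wins every voter.

We will relate both the hardness and the algorithm to an idealized electorate that has an unlimited supply of interchangeable issues.

**Definition 1.** A *population* consists of a nonempty family $\mathcal T$ of nonempty types and a Borel probability measure $\nu$ on vectors $\boldsymbol\mu\in[-1,1]^{\mathcal T}$, for which there are numbers $W_T>0$ such that, almost surely,
$$
\sum_{T\ni i}W_T\mu_T\ge0\qquad\text{for every rival }i. \tag{2}
$$
A *plan* gives each $T\in\mathcal T$ a finite list of weights $u_{T,r}\ge0$, with positive total weight over all types. To evaluate a plan, draw $\boldsymbol\mu\sim\nu$, then draw independent signs $b_{T,r}\in\{-1,1\}$ with means $\mu_T$, and set $y_T=\sum_ru_{T,r}b_{T,r}$. The *value* of the plan is the probability of (1). The supremum of the values of all plans is $\mathrm{val}(\nu)$.

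For example, let $\nu_0$ have the single type $\{2,\dots,m\}$, with $\mu=0$. Under any plan, $y$ is symmetric. Conditioning on all signs except one of positive weight shows that $\Pr[y=0]\le1/2$. Hence
$$
\mathrm{val}(\nu_0)\le\tfrac12+\tfrac12\cdot\tfrac12=\tfrac34. \tag{3}
$$

We first show that every population yields a hardness result. We then show that the population of least value matches a simple algorithm.

### 3.1 HARDNESS OF APPROXIMATE CONTROL

The reduction starts from the following problem.

**Definition 2.** An instance of $\Gamma$-*Gap Cover* consists of nonempty subsets $S_1,\dots,S_L$ of a finite set $U$ and an integer $1\le t\le L$. In a yes-instance, some $t$ of the sets partition $U$. In a no-instance, every cover of $U$ uses at least $\Gamma t$ sets.

For every constant $\Gamma>1$, distinguishing these cases is NP-hard (Bellare et al., 1993; see Arora et al., 1997, for this formulation).

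Throughout, $Z$ is a standard Gaussian independent of everything else, and
$$
\mathrm{dist}(X,Y)=\sup_z\big|\Pr[X\ge z]-\Pr[Y\ge z]\big|.
$$
This distance also bounds the difference on open half-lines, and is at most the total variation distance. It does not increase under mixing, or when an independent variable is added to both arguments. We use three further elementary facts, where $\sigma>0$.

- **(F1)** $\mathrm{dist}(\sigma Z,\sigma'Z)\le|(\sigma'/\sigma)^2-1|$.
- **(F2)** If $|X-X'|\le b$ always, then $\mathrm{dist}(X',\sigma Z)\le\mathrm{dist}(X,\sigma Z)+b/\sigma$.
- **(F3)** If $(y_T)$ and $(y'_T)$ are each independent families and $\mathrm{dist}(y_T,y'_T)\le\eta$ for all $T\in\mathcal T$, their probabilities of satisfying (1) differ by at most $|\mathcal T|\eta$.

The first two follow from the Gaussian density. For the third, replace one variable at a time. With the others fixed, the values of $y_T$ satisfying (1) form a half-line or the empty set.

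**Lemma 1.** *For every $\eta>0$ there are an integer $q_0(\eta)\ge2$ and $\tau_0(\eta)\in(0,1)$ with the following property. If the variables $X_r$ are $q_0$-wise independent, have mean zero and total variance $\sigma^2>0$, and satisfy $|X_r|\le\tau_0\sigma$, then $\mathrm{dist}(\sum_rX_r,\sigma Z)\le\eta$.*

*Proof.* Otherwise there is a sequence of counterexamples with $\sigma=1$, $q_0\to\infty$ and $\tau_0\to0$. Each fixed moment of the sum eventually equals the corresponding moment under full independence. Under full independence, the cumulant of order $j\ge3$ is $O_j(\sum_r\mathbb E|X_r|^j)=O_j(\tau_0^{j-2})$. Thus all moments converge to those of $Z$, and the sums converge to $Z$ in distribution. Since $Z$ has a continuous distribution function, the distribution functions converge uniformly, a contradiction. ∎

The next lemma splits an arbitrary weight vector into a bounded head and an approximately Gaussian tail. Write $\beta=\beta(\mu)=\sqrt{1-\mu^2}$, and note that $\beta^2\ge\kappa$ when $|\mu|\le1-\kappa$.

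**Lemma 2.** *For all $\kappa,\eta,\tau\in(0,1)$ there are integers $K,q$ and $\theta\in(0,\kappa/2]$ with the following property. For every $\mathbf w\ge0$ there are a set $H$ of at most $K$ coordinates and a number $0\le s\le\tau\sum_{r\notin H}w_r$ such that*
$$
\mathrm{dist}\Big(\sum_{r\in H}w_ra_r+\sum_{r\notin H}w_r(a_r-\mathbb Ea_r),\ \ \sum_{r\in H}w_rb_r+s\beta Z\Big)\le\eta
$$
*whenever $|\mu|\le1-\kappa$, the $a_r$ are $q$-wise independent signs with $|\mathbb Ea_r-\mu|\le\theta$, and the $b_r$ are independent signs of mean $\mu$.*

*Proof.* Put $\zeta=\min\{\tau,\ \tau_0(\eta/4)\sqrt\kappa/3\}$. Choose positive integers $d,d'$ with
$$
(1-\zeta^2)^{d/2}\le\zeta\eta/4,\qquad(1-\kappa/4)^{d'}\le\eta/4.
$$
Set $K=dd'$, $q=K+q_0(\eta/4)$ and $\theta=\eta\kappa/(8K)$. Any $K$ of the $a_r$ are independent, and are within total variation distance $K\theta\le\eta/4$ of the corresponding $b_r$.

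Sort the weights in nonincreasing order, regard weights beyond the last as zero, and let $s_j^2=\sum_{r>j}w_r^2$.

Suppose first that $w_{j+1}\le\zeta s_j$ for some $0\le j<K$. Take $H=[j]$ and $s=s_j$. The bound on $s$ follows from $s^2\le w_{j+1}\sum_{r>j}w_r$. If $s=0$, there is no tail and we are done.

Otherwise, condition on the head signs. The tail signs keep their marginals and remain $q_0(\eta/4)$-wise independent. The variance $v$ of the centered tail satisfies $|v/(s\beta)^2-1|\le2\theta/\kappa\le\eta/4$. Its terms are bounded in absolute value by $2\zeta s\le\tau_0(\eta/4)\sqrt v$. By Lemma 1 and (F1), the centered tail is within $\eta/2$ of $s\beta Z$, whatever the head signs are. Replacing the head signs costs another $\eta/4$.

Suppose instead that $w_{j+1}>\zeta s_j$ for all $0\le j<K$. Take $H=[K]$ and $s=0$. Now $s_{j+1}^2\le(1-\zeta^2)s_j^2$ for $j<K$, so
$$
w_{j+d+1}\le s_{j+d}\le(\eta/4)\,w_{j+1}\qquad(0\le j\le K-d).
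$$
The $d'$ weights $w_1,w_{d+1},\dots,w_{K-d+1}$ therefore decrease by a factor of at least four at each step. Let $u>0$ be the last of them. Any two of their signed sums differ by more than $u$. Conditioning on the other head signs shows that the head sum lies in any given closed interval of length $u$ with probability at most $(1-\kappa/4)^{d'}\le\eta/4$.

Since $s_K\le\eta u/4$, Chebyshev's inequality shows that the centered tail exceeds $u/2$ in absolute value with probability at most $\eta/4$. Deleting the tail thus costs at most $\eta/2$, and replacing the head signs costs at most $\eta/4$. ∎

A $(K,\tau)$-*template* is a tuple of nonnegative numbers $(u_1,\dots,u_K,c,\sigma)$ with either $c=\sigma=0$ or $0<\sigma\le\tau c$. Its *mass* is $c+\sum_ru_r$. Its *score* at $\mu$ is
$$
Y(\mu)=\sum_{r=1}^Ku_rb_r+c\mu+\sigma\beta Z,
$$
where the $b_r$ are independent signs of mean $\mu$. Let $I_\kappa=[-1+\kappa,1-\kappa]\cup\{-1,1\}$. Because the term $c\mu$ comes with noise, a template can be imitated by finitely many issues.

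**Lemma 3.** *For all $\kappa,\eta\in(0,1)$ there is $\tau\in(0,1)$ with the following property. For every $K$ and every $(K,\tau)$-template there are finitely many weights $u'_r\ge0$, summing to its mass, such that $\mathrm{dist}(\sum_ru'_rb_r,Y(\mu))\le\eta$ for all $\mu\in I_\kappa$.*

*Proof.* Keep $u_1,\dots,u_K$. If $c>0$, append $R=\lceil c^2/\sigma^2\rceil\ge\tau^{-2}$ weights equal to $c/R$. For $\mu=\pm1$ the two variables coincide. For $|\mu|\le1-\kappa$, the appended sum has mean $c\mu$ and variance $\beta^2c^2/R$, which lies between $(1-\tau^2)\beta^2\sigma^2$ and $\beta^2\sigma^2$. Its centered terms are at most $2\tau/\sqrt\kappa$ times its standard deviation in absolute value. Lemma 1 and (F1) give the claim for small enough $\tau$. ∎

We now give the central construction. In a yes-instance, a hidden set of issues reliably has average at least $\mu$. In a no-instance, every weight vector behaves like a random template.

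**Lemma 4.** *For all $\kappa,\eta,\tau\in(0,1)$ there are constants $K,\Gamma$ and a deterministic polynomial-time algorithm that maps an instance of $\Gamma$-Gap Cover and a number $\mu\in I_\kappa$ to a multiset $\mathcal D_\mu$ of sign vectors. The number and length of these vectors do not depend on $\mu$. The algorithm needs only logarithmically many binary digits of $\mu$, and whether $\mu=\pm1$. For $\mathbf a$ drawn uniformly from $\mathcal D_\mu$, the following hold.*

*(a) In a yes-instance there is a nonempty set $A$ of coordinates such that, for every $\mu\in I_\kappa$, we have $\frac1{|A|}\sum_{r\in A}a_r\ge\mu$ with probability at least $1-\eta$. If $|\mu|<1$, the same holds with strict inequality.*

*(b) In a no-instance, for every $\mathbf w\ge0$ there is a random $(K,\tau)$-template of mass $\|\mathbf w\|_1$, whose distribution does not depend on $\mu$, such that $\mathrm{dist}(\langle\mathbf w,\mathbf a\rangle,Y(\mu))\le\eta$ for every $\mu\in I_\kappa$.*

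*Proof.* We may assume that $\eta$ is rational. Let $\eta'=\eta/4$. Take $K,q,\theta$ from Lemma 2 with parameters $\kappa,\eta',\tau/2$, and increase $q$ so that $q\ge q_0(\eta')$. Set $M=\lceil\tau_0(\eta')^{-2}\rceil$ and $\Gamma=2/\eta'^2$. Let $Q$ be the maximum of $L+|U|^2$ and a sufficiently large integer constant, and put
$$
\lambda=Q^{-2},\qquad\gamma=Q^{-5},\qquad N=Q^{11}.
$$
The vectors have $LN$ coordinates, with a block of $N$ coordinates for each set $S_h$.

Let $P$ be the least power of two that is at least $LN$. The values of a random polynomial of degree less than $q$ over $\mathbb F_P$ are $P$ uniform, $q$-wise independent variables. They supply up to $P$ coins that are $q$-wise independent, with any prescribed probabilities that are multiples of $1/P$.

**Construction.** For $\mu=\pm1$, let $\mathcal D_\mu$ consist of $P^{3q}$ copies of $(\mu,\dots,\mu)$. Then (a) holds for any $A$, and (b) holds for any template of the right mass. For $|\mu|\le1-\kappa$, generate $\mathbf a$ in three steps, using a fresh random polynomial in each.

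1. Choose $J\subseteq[L]$, including each index with probability $\delta$, where $\delta\in[\eta'/(2t),\eta'/t]$ is a fixed multiple of $1/P$. For $\mathbf x\in\mathbb R^L$ and $e\in U$, write $x(e)=\sum_{h:e\in S_h}x_h$. Let $F_J$ be the list of linear forms
$$
x(e)-x(e')\quad(e,e'\in U),\qquad x_h\quad(h\in J).
$$
There are at most $Q$ forms, and we identify each with its coefficient vector in $\{-1,0,1\}^L$.

2. Using unbiased signs $\xi_{f,j}$, set
$$
\mathbf g=\sum_{f\in F_J}\sum_{j=1}^M\xi_{f,j}\,f.
$$

3. For each $h$, compute a number $\tilde\mu_h$ such that $(1+\tilde\mu_h)/2$ is a multiple of $1/P$ and
$$
\gamma\le\tilde\mu_h-\mu-\lambda\beta g_h\le3\gamma. \tag{4}
$$
Draw the $LN$ signs of $\mathbf a$, giving those in block $h$ mean $\tilde\mu_h$.

Since $|g_h|\le MQ$, we have $|\tilde\mu_h-\mu|\le M/Q+3\gamma\le\theta$, so these means are valid. The grid spacing $2/P$ is much smaller than $\gamma$, and $|\beta(\mu)-\beta(\mu')|\le\sqrt{2|\mu-\mu'|}$. Hence $O(\log Q)$ digits of $\mu$ suffice to achieve (4). Enumerating the $P^{3q}$ triples of polynomials produces $\mathcal D_\mu$ in polynomial time.

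**Proof of (a).** Let $C\subseteq[L]$ index a partition of $U$ into $t$ sets, and let $A$ be the union of the corresponding blocks. With probability at least $1-\eta'$, the set $J$ misses $C$. In that case every form in $F_J$ vanishes on the indicator vector of $C$, so $\sum_{h\in C}g_h=0$.

Given such a $J$ and any $\mathbf g$, the average of $\mathbf a$ over $A$ has mean at least $\mu+\gamma$ by (4), and variance at most $1/N$. It fails to exceed $\mu$ with probability at most $1/(N\gamma^2)=1/Q\le\eta'$.

**Proof of (b).** Fix $\mathbf w$, and take $H$ and $s$ from Lemma 2. Let $x_h$ be the total weight in block $h$ outside $H$, and let $c=\sum_hx_h$. None of these quantities depends on $\mu$. Call $J$ *good* if $|f(\mathbf x)|\ge c/(2L^2)$ for some $f\in F_J$.

We claim that $J$ is good with probability at least $1-\eta'$. This is trivial if $c=0$. Otherwise some $x_h\ge c/L$, so $x(e)\ge c/L$ for some $e$. If $x(e')\le c/(2L)$ for some $e'$, then every $J$ is good. If not, the sets $S_h$ with $x_h\ge c/(2L^2)$ cover $U$, so there are at least $\Gamma t$ of them. The number of their indices in $J$ has mean at least $\delta\Gamma t\ge1/\eta'$. By pairwise independence, its variance is at most its mean. It is therefore zero with probability at most $\eta'$, proving the claim.

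For a good $J$, define $\omega\ge0$ by $\omega^2=M\sum_{f\in F_J}f(\mathbf x)^2$. Then
$$
c/(2Q^2)\le\omega\le\sqrt{MQ}\,c. \tag{5}
$$
Assign to $J$ the template with weights $(w_r)_{r\in H}$ padded with zeros, the number $c$, and $\sigma=\sqrt{s^2+\lambda^2\omega^2}$. By (5), $\sigma>0$ if $c>0$, and $\sigma\le s+\lambda\omega\le\tau c$ for large $Q$. So this is a $(K,\tau)$-template of mass $\|\mathbf w\|_1$. To every other $J$, assign an arbitrary template of that mass.

Fix a good $J$ and $|\mu|\le1-\kappa$. Given $\mathbf g$, the tail of $\langle\mathbf w,\mathbf a\rangle$ has mean $\sum_hx_h\tilde\mu_h$. Applying Lemma 2 conditionally on $\mathbf g$, and then averaging, shows that $\langle\mathbf w,\mathbf a\rangle$ is within distance $\eta'$ of
$$
\sum_{r\in H}w_rb_r+s\beta Z+\sum_hx_h\tilde\mu_h, \tag{6}
$$
where the three summands are independent. If $c=0$, this is already the score of the template. If $c>0$, then (4) gives
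$$
\Big|\sum_hx_h\tilde\mu_h-c\mu-\lambda\beta\langle\mathbf g,\mathbf x\rangle\Big|\le3\gamma c.
$$
The sum $\langle\mathbf g,\mathbf x\rangle=\sum_{f,j}\xi_{f,j}f(\mathbf x)$ has variance $\omega^2$ and terms of absolute value at most $\omega/\sqrt M$. By Lemma 1, it is within $\eta'$ of $\omega Z'$, for a fresh standard Gaussian $Z'$. Moreover, (5) gives
$$
\frac{3\gamma c}{\lambda\beta\omega}\le\frac{6}{Q\sqrt\kappa}\le\eta'.
$$
By (F2), the last summand of (6) is within $2\eta'$ of $c\mu+\lambda\beta\omega Z'$. After this replacement, the two Gaussian terms add up to one of variance $\sigma^2\beta^2$, and (6) has the law of the template's score.

The distance is thus at most $3\eta'$ for each good $J$, and at most $4\eta'=\eta$ after averaging over $J$. ∎

**Theorem 1.** *Fix $m$, a population $\nu$, and $\varepsilon>0$ with $\mathrm{val}(\nu)+2\varepsilon<1$. Suppose issues are binary, ties are favorable and the attacker is unconstrained. Unless P = NP, no polynomial-time algorithm distinguishes $m$-candidate elections with $\mathrm{OPT}\ge1-\varepsilon$ from those with $\mathrm{OPT}\le\mathrm{val}(\nu)+\varepsilon$.*

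*If $\nu$ is uniform on finitely many rational points, this problem is NP-hard under deterministic many-one reductions. If the $W_T$ are equal, the support in the first case may be required to come from a selection.*

*Proof.* The sets $I_\kappa$ increase to $[-1,1]$ as $\kappa\downarrow0$. Choose $\kappa$ with $\nu(I_\kappa^{\mathcal T})\ge1-\varepsilon/4$, and let $\nu'$ be $\nu$ conditioned on this set. Then $\mathrm{val}(\nu')\le\mathrm{val}(\nu)+\varepsilon/4$. Put $\eta=\varepsilon/(4|\mathcal T|)$. Take $\tau$ from Lemma 3, and then $K,\Gamma$ from Lemma 4.

A *template plan* gives each type a $(K,\tau)$-template, with positive total mass. Its value is defined as for a plan, using the conditionally independent scores $y_T=Y_T(\mu_T)$. By Lemma 3 and (F3), every template plan has value at most $\mathrm{val}(\nu)+\varepsilon/2$ under $\nu'$.

We next replace $\nu'$ by a finite list of points. Generate $b_{T,r}$ by testing whether an independent uniform variable $V_{T,r}\in(-1,1)$ is below $\mu_T$. Fix all the $V_{T,r}$ and all the Gaussians $Z_T$. A template plan then satisfies (1) at $\boldsymbol\mu$ exactly when the vector
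$$
\big(b_{T,1},\dots,b_{T,K},\ \mu_T,\ \beta(\mu_T)Z_T\big)_{T\in\mathcal T}\in\mathbb R^{(K+2)|\mathcal T|}
$$
lies in an intersection of $m-1$ halfspaces determined by the plan. This vector is a function of $\boldsymbol\mu$ that does not depend on the plan, and such intersections have VC dimension bounded in terms of $m$ and $K$.

By the theorem of Vapnik and Chervonenkis (1971), the expected largest deviation between empirical and true probabilities in such a class tends to zero with the sample size, at a rate depending only on the VC dimension. Averaging over the $V_{T,r}$ and $Z_T$ gives the same bound for the values of template plans. Hence there is a fixed list $\boldsymbol\mu^1,\dots,\boldsymbol\mu^R\in I_\kappa^{\mathcal T}$, all satisfying (2), on which every template plan has average value at most $\mathrm{val}(\nu)+3\varepsilon/4$.

Given an instance of $\Gamma$-Gap Cover, create one copy of the coordinates of Lemma 4 for each $T\in\mathcal T$, as issues of type $T$. For each $j\in[R]$, create a voter for every member of the product $\prod_{T}\mathcal D_{\mu^j_T}$. The election has polynomial size. For a uniformly random voter, $j$ is uniform, and the sign vectors of the different types are independent given $j$.

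In a yes-instance, put weight $W_T/|A|$ on each issue in the type-$T$ copy of $A$. With probability at least $1-|\mathcal T|\eta\ge1-\varepsilon$, a random voter has $y_T\ge W_T\mu^j_T$ for all $T$. By (2), this voter satisfies (1). If the $W_T$ are equal, the weight vector is a selection.

In a no-instance, fix a nonzero $\mathbf w\ge0$ and apply Lemma 4(b) independently to each type. This gives a random template plan whose distribution does not depend on $j$. By (F3), the support of $\mathbf w$ exceeds the expected value of that plan on our list by at most $\varepsilon/4$. The support is therefore at most $\mathrm{val}(\nu)+\varepsilon$.

If $\nu$ is uniform on finitely many rational points, choose $\kappa$ so that $\nu'=\nu$, and use those points as the list. This gives a many-one reduction.

In general, the reduction needs logarithmically many digits of finitely many fixed real numbers. A distinguishing algorithm would then decide SAT in polynomial time with logarithmic advice that depends only on the input length. By a theorem of Karp and Lipton (1980), this implies P = NP. ∎

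### 3.2 AN OPTIMAL ALGORITHM

The algorithm applies the exact method of Estornell et al. for a constant number of issues to every small set of issues.

> **Algorithm 1: Best $k$ issues.**
> 1. For each nonempty set of at most $k$ issues, group the voters by their positions on those issues.
> 2. For each collection of groups, test by linear programming whether some weights on those issues, summing to one, win all the groups in the collection.
> 3. Return the vector of largest support found.

There are at most $2^k$ groups. For fixed $k$, the algorithm therefore runs in polynomial time and attains $\mathrm{OPT}_k$. We now show that its worst instances converge to a population.

**Theorem 2.** *For every $m\ge2$, we have $\rho_m=\min_\nu\mathrm{val}(\nu)$, where $\nu$ ranges over populations for $m$ candidates. In particular, the minimum is attained.*

*Proof.* Fix a population $\nu$ and an integer $k$. Create $N$ issues of each type in $\mathcal T$, and generate a random voter as follows. Draw $\boldsymbol\mu\sim\nu$. Independently for each $T$, let the voter agree with $\mathbf c_1$ on a uniformly random set of $\lceil N(1+\mu_T)/2\rceil$ issues of type $T$.

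By (2), the weights $W_T/N$ win this voter almost surely. Given $\boldsymbol\mu$, any $k$ of the voter's signs are within total variation distance $O(k^2/N)$ of independent signs with the corresponding means $\mu_T$. So every vector with at most $k$ nonzero entries wins with probability at most $\mathrm{val}(\nu)+O(k^2/N)$.

The random voter has finitely many possible values, so a finite list of such voters approximates its distribution arbitrarily well. Letting $N\to\infty$ gives $\rho_{m,k}\le\mathrm{val}(\nu)$, and hence $\rho_m\le\mathrm{val}(\nu)$. In particular, $\rho_m\le3/4$ by (3).

Conversely, choose for each $k$ an election with $\mathrm{OPT}_k/\mathrm{OPT}\le\rho_m+1/k$, and an optimal vector $\mathbf w^k$ summing to one. Delete the voters that $\mathbf w^k$ loses. In the resulting election, $\mathbf w^k$ wins everyone and $\mathrm{OPT}_k\le\rho_m+1/k$. For $k>4$ this is less than one, so no issue has empty type.

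Let $W^k_T$ be the total weight that $\mathbf w^k$ gives to type $T$. Pass to a subsequence on which $W^k\to W$, and let $\mathcal T=\{T:W_T>0\}$. For large $k$, associate with voter $j$ the vector
$$
\mu_T=\frac1{W^k_T}\sum_{r\text{ of type }T}w^k_ra_{j,r}\qquad(T\in\mathcal T),
$$
and let $\nu_k$ be its distribution for a uniformly random voter. By compactness, a further subsequence of the $\nu_k$ converges weakly to some $\nu$. Under $\nu_k$, for every rival $i$, we always have
$$
\sum_{T\in\mathcal T,\ T\ni i}W_T\mu_T\ge-\|W^k-W\|_1.
$$
Thus $\nu$ satisfies (2) and is a population.

Fix a plan, and let $k$ be large and at least the number of its weights. Place each weight $u_{T,r}$ on an independently drawn issue of type $T$, chosen with probability proportional to $\mathbf w^k$. Weights placed on the same issue are added. Each voter sees independent signs with means $\mu_T$, so the expected support equals the plan's value under $\nu_k$. That value is consequently at most $\mathrm{OPT}_k\le\rho_m+1/k$.

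The winning probability of a fixed plan is a polynomial in $\boldsymbol\mu$. By weak convergence, the plan's value under $\nu$ is at most $\rho_m$. Hence $\mathrm{val}(\nu)\le\rho_m$. ∎

**Theorem 3.** *Fix $m\ge2$ and $\varepsilon>0$. Suppose issues are binary, ties are favorable and the attacker is unconstrained. For some constant $k$, Algorithm 1 is a polynomial-time $(\rho_m-\varepsilon)$-approximation for Max Support with $m$ candidates. Unless P = NP, there is no polynomial-time $(\rho_m+\varepsilon)$-approximation.*

*Proof.* The first claim holds because $\rho_{m,k}\to\rho_m$. For the second, apply Theorem 1 to the minimizing population of Theorem 2, with an error $\varepsilon'<1/8$ small enough that $(\rho_m+\varepsilon)(1-\varepsilon')>\rho_m+\varepsilon'$. The support obtained by a $(\rho_m+\varepsilon)$-approximation would distinguish the two cases. ∎

## 4 VALUES OF THE THRESHOLD

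We now derive explicit ratios. The algorithms in this section output selections, and the yes-instances of the reductions are witnessed by selections. The algorithmic and hardness statements therefore also hold for control by issue selection.

### 4.1 TWO CANDIDATES

**Theorem 4.** *Suppose there are two candidates, issues are binary, ties are favorable and the attacker is unconstrained. The best selection of at most two issues can be found in time $O(n\ell^2)$ and has support at least $\frac34\mathrm{OPT}$. For every fixed $\varepsilon\in(0,1/8)$, it is NP-hard to distinguish $\mathrm{OPT}\ge1-\varepsilon$ from $\mathrm{OPT}\le\frac34+\varepsilon$. Moreover, $\rho_2=3/4$.*

*Proof.* An issue of empty type wins everyone, so assume there is none. Normalize an optimal $\mathbf w$ to sum to one, draw two issues independently from it, and select them. A voter won by $\mathbf w$ agrees with $\mathbf c_1$ on each draw with probability at least $1/2$. Agreement on either draw wins the voter, including when the draws coincide. This happens with probability at least $3/4$, so some such selection has the claimed support.

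Hardness follows from Theorem 1 and (3). The value of $\rho_2$ follows from the algorithm, Theorem 2 and (3). ∎

With two candidates, $\mathbf c_1$ wins the election when it receives at least half the votes. We can now say how large a victory must be possible before finding some victory becomes easy.

**Theorem 5.** *In the setting of Theorem 4, a winning attack can be found in polynomial time whenever $\mathrm{OPT}\ge2/3$. For every fixed $\varepsilon\in(0,1/6)$, it is NP-hard to distinguish $\mathrm{OPT}\ge2/3-\varepsilon$ from $\mathrm{OPT}<1/2$.*

*Proof.* The first claim holds because $\frac34\cdot\frac23=\frac12$. For the second, fix a rational $\alpha\in(2/3-\varepsilon,2/3)$. Choose $\varepsilon'\in(0,1/8)$ with $\alpha(1-\varepsilon')\ge2/3-\varepsilon$ and $\alpha(3/4+\varepsilon')<1/2$.

Take the hard instances of Theorem 4 for $\varepsilon'$, in which the candidates disagree on every issue. Replicate the electorate and add voters who agree with $\mathbf c_2$ everywhere, so that the added voters form a $1-\alpha$ fraction. They can never be won, so every support is multiplied by $\alpha$. ∎

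### 4.2 MANY CANDIDATES

**Theorem 6.** *Suppose issues are binary, ties are favorable and the attacker is unconstrained. Then $\rho_m>1/2$ for every $m$. For $m\ge9$ and $R=\lfloor(m-1)/2\rfloor$,*
$$
\rho_m\le\frac12+\frac{\lceil\ln R\rceil}{R}.
$$
*When $m$ is part of the input, the best single issue gives a $1/2$-approximation, and every larger constant ratio is NP-hard to achieve.*

*Proof.* The algorithmic claim extends the averaging argument of Lu et al. Assume that no issue has empty type, and let $\mathbf w$ be optimal. Choose a rival whose disagreements with $\mathbf c_1$ carry positive weight, and draw one of those issues in proportion to $\mathbf w$. By (1), each voter won by $\mathbf w$ agrees with $\mathbf c_1$ on this issue with probability at least $1/2$. In that case the issue alone wins the voter.

Suppose next that some population has $\mathrm{val}(\nu)\le1/2$. Plans with a single weight show that $\mathbb E\mu_T\le0$ for all $T$. Taking expectations in (2) then gives $\mathbb E\mu_T=0$ for all $T$. Two equal weights on type $T$ have value
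$$
1-\tfrac14\mathbb E(1-\mu_T)^2=\tfrac34-\tfrac14\mathbb E\mu_T^2,
$$
so $|\mu_T|=1$ almost surely. But then the plan with one weight $W_T$ for each type has value one, by (2). This contradiction and Theorem 2 give $\rho_m>1/2$.

For the upper bound, put $\alpha=\lceil\ln R\rceil/R\le1/2$. Label $2R$ rivals cyclically, and let type $T_j$ consist of rivals $j-1$ and $j$. A leftover rival, if any, duplicates one of the others. Draw a uniform sign $s$ and set $\mu_{T_j}=(-1)^js(1-2\alpha)$. This is a population with all $W_T=1$. Writing $y_j$ for $y_{T_j}$, condition (1) says that $y_j+y_{j+1}\ge0$ around the cycle.

If a plan gives no weight to some type, there is a $j$ such that $T_j$ has positive weight and $T_{j+1}$ has none. Winning then requires $y_j\ge0$. For one value of $s$, the fraction of the weight of $T_j$ that receives a positive sign has mean $\alpha$. By Markov's inequality, it reaches $1/2$ with probability at most $2\alpha$. The plan's value is thus at most $1/2+\alpha$.

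Otherwise, let $X_j=y_{2j-1}+y_{2j}$ for $j\in[R]$. Given $s$, these variables are independent. Each is zero with probability at most $1-\alpha$, as we see by conditioning on all but one of its signs of positive weight. Flipping $s$ and all the signs shows that $(X_j)$ and $(-X_j)$ have the same law. Hence
$$
\Pr[\text{all }X_j\ge0]\le\frac{1+\Pr[\text{all }X_j=0]}2\le\frac{1+(1-\alpha)^R}{2}\le\frac12+\alpha.
$$
Theorem 2 now gives the bound on $\rho_m$. The population is uniform on at most two rational points, so Theorem 1 with a large constant $m$ gives the NP-hardness claim. ∎

### 4.3 ADVERSE TIES

Under adverse ties, the inequalities in (1) become strict.

**Theorem 7.** *Fix $m\ge2$. Suppose issues are binary, ties are adverse and the attacker is unconstrained. The best selection of at most $m-1$ issues is a polynomial-time $2^{1-m}$-approximation for Max Support. For every fixed $\varepsilon\in(0,1/4)$, it is NP-hard to distinguish $\mathrm{OPT}\ge1-\varepsilon$ from $\mathrm{OPT}\le2^{1-m}+\varepsilon$.*

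*Proof.* Assume that $\mathrm{OPT}>0$, and let $\mathbf w$ be optimal. Every rival's disagreements with $\mathbf c_1$ carry positive weight. Independently for each rival, draw one of those issues in proportion to $\mathbf w$, and select all the issues drawn. A voter won by $\mathbf w$ agrees with $\mathbf c_1$ on all of them with probability at least $2^{1-m}$. In that case the voter is at distance zero from $\mathbf c_1$ and at positive distance from every rival.

For hardness, apply Lemma 4 with $\kappa=\tau=1/2$, $\mu=0$ and a small $\eta$. Give each rival $i$ its own copy of the coordinates, as issues of type $\{i\}$, and let the voters be the members of $\mathcal D_0^{\,m-1}$.

In a yes-instance, selecting every copy of $A$ has support at least $1-(m-1)\eta$, by the strict form of Lemma 4(a). In a no-instance, we use the fact that every score $Y(0)$ is symmetric. By Lemma 4(b), under any weight vector each of the $m-1$ strict inequalities holds with probability at most $1/2+\eta$. These events are independent, so the support is at most $(1/2+\eta)^{m-1}$. Taking $\eta$ small enough completes the proof. ∎

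## 5 CONCLUSION

For binary issues, a fixed number of candidates and an unconstrained attacker, attacks on boundedly many issues approach the best worst-case guarantee available in polynomial time, unless P = NP. With favorable ties, that guarantee is $3/4$ for two candidates and tends to $1/2$ as candidates are added. With adverse ties, it is $2^{1-m}$.

We have not determined the numerical value of $\rho_m$ for $m\ge3$, and our argument gives no explicit bound on the number of issues needed to come within $\varepsilon$ of it. We also leave open the thresholds under budget and interval constraints, where concentrating all weight on a few issues may be forbidden.
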